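\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}

\title{Design-based confidence intervals for small area means with unbounded outcomes: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study intervals for $m$ area means whose miscoverage, averaged over the areas and over repeated sampling, is at most $\alpha$ for every real-valued finite population. No model, symmetry, moment condition or bound is assumed for coverage. For an arbitrary sampling design, we give a necessary and sufficient condition for bounded intervals of this kind to exist. If the areas are sampled independently with inclusion probability $f$, it is approximately $\alpha mf\geq 1-f$ for small $\alpha$. Whenever such a design meets the condition, area-wise intervals that rely on a bound for the outcomes can be made valid without it, and they stay unchanged in the populations that obey the bound. We then consider Bernoulli sampling with $m\to\infty$, $f\to0$, $\alpha\leq1/4$ and expected area sample sizes bounded away from zero and infinity. A single valid procedure is asymptotically as short as the Bayes oracle, under every two-level model with finite variance, if and only if $\lambda=\lim\alpha mf\geq1$. For $1/e<\lambda<1$, the best such guarantee is the oracle length at miscoverage $\alpha(1+\log\lambda)/\lambda$. For $\lambda<1/e$, unbounded intervals are unavoidable in every population.
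\end{abstract}

\section{Introduction} \label{sec:intro}

A mean can be moved arbitrarily far by a value that the sample is unlikely to contain. This is why there is no useful confidence interval for the mean of an unrestricted distribution (Bahadur and Savage, 1956). Conformal inference (Vovk et al., 2005) needs no tail conditions when its target is an outcome, but distribution-free inference for expectations has required bounded outcomes; see Barber (2020), Lee and Barber (2021) and Angelopoulos et al.\ (2024, Ch.~11).

Zhang and Tuoto (2026) propose conformal intervals that cover many in-sample expectations on average. Their intervals are centred halfway between a direct estimate and a regression fit, and the coverage is exact if the errors are symmetric or the regression function is correct. We ask when average coverage can be guaranteed by the sampling design alone, and how much length this costs.

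Let a finite population $U$ be divided into areas $U_1,\dots,U_m$ of known sizes $N_i$. The outcomes $y=(y_k:k\in U)$ are arbitrary real constants, and the targets are
\[
\theta_i=\frac1{N_i}\sum_{k\in U_i}y_k .
\]
A sample $s\subseteq U$ is drawn by a known design $p$ that does not depend on $y$. Write $\pi_k=\Pr(k\in s)$, $s_i=s\cap U_i$ and $n_i=|s_i|$. A \emph{procedure} produces non-empty closed intervals $\CC_1,\dots,\CC_m$ from $s$, the sampled outcomes, any known area features $x_i$, and possibly independent random numbers. Given a \emph{miscoverage} level $\alpha\in(0,1)$, we call it \emph{valid} if
\begin{equation} \label{valid}
\frac1m\sum_{i=1}^m\Pr(\theta_i\notin\CC_i)\leq\alpha\qquad\text{for every } y\in\R^U .
\end{equation}
We call it \emph{bounded} if, for every $y$, all its intervals are bounded with probability one.

\subsection{Small area estimation as the motivating problem}

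In small area estimation (SAE), the $n_i$ are too small for precise direct estimation, and one borrows strength through a model (Fay and Herriot, 1979; Rao and Molina, 2015). The resulting intervals are usually justified by their coverage under that model (Morris, 1983). Zhang (2007) considers their design-based coverage across the areas.

Several methods do without a parametric model for the $\theta_i$. Burris and Hoff (2020) obtain area-specific coverage, and Armstrong et al.\ (2022) asymptotic average coverage, from exactly or approximately normal direct estimators. Xie (2026) estimates the oracle posterior intervals nonparametrically in the normal means model. Zheng et al.\ (2026) give finite-sample conformal sets for the latent variable of a new exchangeable unit, within a specified class of response distributions. None of these results gives \eqref{valid}. Short finite-sample intervals for a single mean are available when the outcomes have a known bound (Romano and Wolf, 2000; Shekhar and Ramdas, 2026), but a useful bound is seldom known for variables such as income or turnover. The preprint arXiv:2612.40279 studies how many observations a bounded interval for a single parameter needs; for a mean, no number suffices.

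\subsection{Two obstacles}

The first obstacle is that of Bahadur and Savage: one unsampled outlier can spoil the interval of its area. To spoil many intervals, however, there must be outliers in many areas, and one of them is then likely to be sampled. With inclusion probability $f$, about $1/f$ outliers can stay hidden, whereas \eqref{valid} allows $\alpha m$ failures. This suggests that $\alpha mf$ decides whether the problem can be solved. It also suggests that $1/(mf)$ must be deducted from $\alpha$, which turns out to be unnecessary when $\alpha mf>1$.

The second obstacle is that the $\theta_i$ are never observed, so the coverage of a model-based interval cannot be checked directly. Normal approximations are of no help with a few units per area. Under Bernoulli sampling, we show that a smoothed miscoverage probability has an exactly design-unbiased estimator.

\subsection{Outline of development}

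Section \ref{sec:design} contains the finite-sample theory. Theorem \ref{thm:exist} settles the existence of valid bounded intervals for every design. Theorem \ref{thm:switch} shows, for independently sampled areas, that a bound on the outcomes can be guessed instead of assumed. Theorem \ref{thm:alg} gives the coverage of calibrated model-based intervals under Bernoulli sampling. Section \ref{sec:app} applies this to small area samples, where Theorem \ref{thm:main} determines when the Bayes oracle length is attainable subject to \eqref{valid}. Section \ref{sec:final} discusses the limitations. All the proofs are in Appendix \ref{sec:proof}.

\section{Design-based intervals for arbitrary populations} \label{sec:design}

\subsection{Existence}

Consider a sequence $k_1,\dots,k_m$ with one unit from each area, the areas being taken in any order. Define
\[
D(p)=\max_{k_1,\dots,k_m}\ \sum_{r=1}^m\Pr(k_1\notin s,\dots,k_r\notin s).
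\]
This is the largest expected number of terms that precede the first sampled term. Let $Y=\max_{k\in s}|y_k|$, with $Y=0$ if $s$ is empty.

\begin{theorem} \label{thm:exist}
For any design $p$, a valid bounded procedure exists if and only if $D(p)\leq\alpha m$. In that case $\CC_i=[-Y,Y]$ is valid.
\end{theorem}

To evaluate the condition, let
\[
D_r(f)=\sum_{j=1}^r(1-f)^j=\frac{1-f}{f}\,\{1-(1-f)^r\},\qquad 0<f<1 .
\]

\begin{lemma} \label{lem:D}
(i) For any design, $D(p)\geq(m-M)/(M+1)$, where $M=\sum_i\E(n_i)/N_i$. Equality holds if $M$ areas are selected by simple random sampling without replacement (SRSWOR) and completely enumerated.

(ii) If the areas are sampled independently and all $\pi_k\geq f$, then $D(p)\leq D_m(f)$, with equality if every area has a unit with $\pi_k=f$. The inequality also holds for SRSWOR from $U$ with sampling fraction $f$.
\end{lemma}

The equality case in (i) is ordinary conformal prediction of the unobserved areas from $M$ calibration areas, with its familiar limit $1/(M+1)$. With equal inclusion probabilities we have $M=mf$, and the designs in (ii) satisfy
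\[
\frac{1-f}{M+1}\leq\frac{D(p)}m\leq\frac{1-f}{M}.
\]
A sample spread thinly over all the areas is thus worth nearly as much, for this purpose, as $M$ complete enumerations.

\subsection{Removing a bound on the outcomes}

The interval $[-Y,Y]$ is long, but it only needs to be kept in reserve.

\begin{theorem} \label{thm:switch}
Let the areas be sampled independently, by any designs with all $\pi_k\geq f$, and suppose $D_m(f)\leq\alpha m$. Fix $B>0$. For each $i$, let $\CC_i^0$ be a bounded interval, based on the sample of area $i$ alone, such that $\Pr(\theta_i\notin\CC_i^0)\leq\alpha$ whenever $\max_{k\in U_i}|y_k|\leq B$. Then the procedure
\[
\CC_i=\CC_i^0\ \text{ if } Y\leq B,\qquad \CC_i=[-Y,Y]\ \text{ if } Y>B,
\]
is valid and bounded.
\end{theorem}

The level of $\CC_i^0$ is not adjusted, and $\CC_i=\CC_i^0$ in every sample if the guess $B$ is right. If it is wrong, the samples that reveal this compensate for those that do not. For independently sampled areas with $\pi_k\equiv f$ there are therefore just two possibilities. Either no valid bounded procedure exists, or the bound can be removed in this way at no cost. In the latter case the usual normal-theory length is attainable for large area samples. Let $\bar y_i$ be the sample mean, $S_i^2$ the population variance of area $i$, and $\zeta$ the $1-\alpha/2$ standard normal quantile.

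\begin{coro} \label{cor:wald}
Fix $m$ and $f$ with $D_m(f)\leq\alpha m$. Take independent SRSWOR samples of sizes $n_i=fN_i$, and let $n=\min_in_i\to\infty$. There is a valid bounded procedure such that
\[
\CC_i=\bar y_i\pm\{1+o_P(1)\}\,\zeta S_i\sqrt{(1-f)/n_i}
\]
along every sequence of populations with $\max_k|y_k|\leq\sqrt n/\log n$ and the $S_i$ bounded away from zero.
\end{coro}

\subsection{Unbiased estimation of miscoverage}

We now turn to small area samples. From here on the design is \emph{Bernoulli sampling}, where each unit is included independently with probability $f\in(0,1)$, so that the areas are unplanned domains with random sample sizes. Let $q=1-f$.

Write $\Delta_ag(t)=g(t+a)-g(t)$. Given numbers $a_k$, let $a(A)=\sum_{k\in A}a_k$ and $\Delta_A=\prod_{k\in A}\Delta_{a_k}$, where $\Delta_\emptyset$ is the identity.

\begin{lemma} \label{lem:inv}
Let $s'$ be a Bernoulli sample from a finite set $U'$. For each $A\subseteq U'$, let $\varphi_A$ be a real function on $\R$. Then
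\begin{equation} \label{H}
H=\sum_{A\subseteq s'}(q/f)^{|s'\setminus A|}\,(\Delta_{s'\setminus A}\,\varphi_A)\big(a(A)\big)
\end{equation}
satisfies $\E(H)=\E\{\varphi_{s'}(a(U'))\}$. If the derivatives obey $\sup|\varphi_A^{(d)}|\leq T^d$ for all $A$ and $d\geq0$, then $|H|\leq\prod_{k\in s'}(1+T|a_k|/f)$.
\end{lemma}

With $a_k=y_k/N_i$, the lemma estimates the expectation of any loss involving both the area sample and $\theta_i$, from the sampled units only. It is an inversion of the kind used by Goodman (1949) and Good and Toulmin (1956) to count unseen classes.

The conformal score of Zhang and Tuoto (2026) arises as a special case. Let $f=1/2$, so that the Horvitz--Thompson estimator is $\hat\theta=2a(s')$. Let $\varphi_A(t)=g(t-a(A))$ with $g(v)=\I(|v-\mu/2|>c)$. Then $\varphi_{s'}(\theta)$ indicates that $(\hat\theta+\mu)/2\pm c$ misses $\theta$, and \eqref{H} collapses to $g(a(s'))=\I(|\hat\theta-\mu|/2>c)$.

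For small $f$, the indicator must be smoothed to control the variance. As in deconvolution, we use a band-limited kernel. Fix a tolerance $\epsilon\in(0,1)$, let $T=2\epsilon^{-2}$, and let $\xi$ have the Fej\'er density, proportional to $(1-\cos Tv)/v^2$. For a bounded interval $I$, let $I^{+t}$ be $I$ extended by $t$ at both ends, and set
\[
\psi_I(t)=\Pr(t+\xi\notin I^{+\epsilon}).
\]
Since $\Pr(|\xi|>\epsilon)\leq2/(T\epsilon)=\epsilon$, we have
\begin{equation} \label{sandwich}
\I(t\notin I^{+2\epsilon})-\epsilon\ \leq\ \psi_I(t)\ \leq\ \I(t\notin I)+\epsilon .
\end{equation}

\subsection{Calibrated intervals}

A \emph{rule} $R$ is a measurable map from a feature vector and a finite list of outcomes to a non-empty compact interval. An example is the credible interval of any given small area model. We append an independent uniform random number to each $x_i$, so that rules may be randomised. Let $y_A$ list the outcomes of $A$ in the order of the unit labels. For $k\in U_i$, let $z_k=y_k/(fN_i)$, so that $\theta_i=f\sum_{k\in U_i}z_k$.

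\begin{center}
\begin{tabular}{lp{13.3cm}}
\multicolumn{2}{l}{\textit{Algorithm-I. Calibrated intervals for unbounded outcomes}}\\ \toprule
\multicolumn{2}{l}{Input: rules $R_1,\dots,R_J$ fixed in advance; $\beta,\epsilon\in(0,1)$; $B=\epsilon^{-5}$, $\tau=\epsilon^2m$}\\
1: & let $s_i^\circ=\{k\in s_i:|z_k|\leq B\}$ and $I_{ij}=R_j(x_i,y_{s_i^\circ})$;\\
2: & let $W=\sum_{k\in s}|z_k|\,\I(|z_k|>B)$ and $V=\tau+\sum_{k\in s}|z_k|$;\\
3: & obtain $H_{ij}$ by \eqref{H}, with $s'=s_i^\circ$, $a_k=fz_k$ and $\varphi_A=\psi_{R_j(x_i,y_A)}$;\\
4: & accept rule $j$ if $\bar H_j=m^{-1}\sum_iH_{ij}\leq\beta-3\epsilon$;\\
5: & if $W\leq\tau$ and some rule is accepted, take the accepted $j$ with the smallest total length $\sum_i|I_{ij}|$, and let $\CC_i=I_{ij}^{+3\epsilon}$;\\
6: & otherwise, let $\CC_i=[-V/(\epsilon m),\,V/(\epsilon m)]$ in the \emph{bounded version}, or $\CC_i=\R$ in the \emph{unbounded version};\\
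\multicolumn{2}{l}{Output: $\CC_1,\dots,\CC_m$}\\ \bottomrule
\end{tabular}
\end{center}

Choosing among the rules whose risk has been certified follows the idea of Angelopoulos et al.\ (2021). The statistics $W$ and $V$ deal with the tails. They rest on the following fact: the units that are not individually larger than the observed total cannot carry much more mass than the sample suggests.

\begin{lemma} \label{lem:mass}
Under Bernoulli sampling, let $U'\subseteq U$, $\tau>0$ and $V'=\tau+\sum_{k\in s\cap U'}|z_k|$. Then
\[
\E\Big\{\frac f{V'}\sum_{k\in U'}|z_k|\,\I(|z_k|\leq V')\Big\}\leq2 .
\]
\end{lemma}

\begin{theorem} \label{thm:alg}
Under Bernoulli sampling, suppose $fN_i\leq b$ for all $i$, where $b\geq1$, and
\begin{equation} \label{size}
m\epsilon^3\geq2JK,\qquad K=\exp\{b(1+TB)^2\}.
\end{equation}
For every $y\in\R^U$, the average miscoverage of Algorithm-I is at most
\begin{align}
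&\max\Big\{\beta,\ \frac{1-f}{mf}\Big\}+7\epsilon &&\text{in the bounded version,} \label{bd}\\
&\max_{0\leq r\leq m}\,(1-f)^r\Big(\beta+\frac rm\Big)+5\epsilon &&\text{in the unbounded version.} \label{unbd}
\end{align}
\end{theorem}

The two sources of error enter \eqref{bd} through their maximum. A bound by their sum would yield the oracle length below only when $mf\to\infty$.

\section{Application to small area samples} \label{sec:app}

\subsection{The Bayes oracle}

We use a model to evaluate length only. Coverage is still required in the sense of \eqref{valid}.

Fix $0<a\leq b$ with $b\geq1$. A \emph{two-level model} $\Pi$ is any joint distribution of a feature vector $x$ and a random probability distribution $P$ on $\R$, such that one coordinate $\nu$ of $x$ lies in $[a,b]$ and $\sigma^2=\E\int y^2\,dP(y)<\infty$. Under $\Pi$, the pairs $(x_i,P_i)$ are independent draws, $N_i=\lfloor\nu_i/f\rfloor$, and the outcomes in area $i$ are independent draws from $P_i$. Thus $\nu_i$ is essentially the expected area sample size, which may be less than one. The shape of $P_i$ may vary freely between the areas.

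As $f\to0$, an area behaves as in the \emph{limit model}: draw $(x,P)$ from $\Pi$, observe $x$ and a Poisson$(\nu)$ number of independent outcomes from $P$, and infer $\theta(P)=\int y\,dP(y)$. An oracle who knows $\Pi$ needs the expected length
\[
L_\Pi(\beta)=\inf\big\{\E|R|:\ R\text{ is a rule with }\Pr(\theta(P)\notin R)\leq\beta\big\}
\]
at miscoverage $\beta$, where both are evaluated in the limit model. This is no larger than the expected length of any $1-\beta$ posterior interval under the true model. Let $\bar L=m^{-1}\sum_i|\CC_i|$ be the average length of a procedure.

\subsection{Coverage and efficiency}

Define
\[
\omega(\lambda)=\frac{1+\log\lambda}{\lambda}\quad(1/e\leq\lambda\leq1),\qquad\omega(\lambda)=1\quad(1\leq\lambda\leq\infty).
\]

\begin{theorem} \label{thm:main}
Let $\alpha\leq1/4$. Under Bernoulli sampling, let $m\to\infty$, $f\to0$ and $\alpha mf\to\lambda\in[0,\infty]$. All the procedures below are valid for each $m$.
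\begin{enumerate}[label=(\alph*),leftmargin=9mm,itemsep=2pt]
\item If $\lambda>1/e$, there is a procedure, not depending on $\Pi$, such that
\[
\bar L\leq L_\Pi\big(\alpha\,\omega(\lambda)\big)+o_P(1)\qquad\text{under every two-level model }\Pi .
\]
If $\lambda>1$, it can be chosen to be bounded for all large $m$ and to satisfy also $\limsup\E(\bar L)\leq L_\Pi(\alpha)$.
\item Let $\lambda>1/e$. If any procedure has $\bar L\leq\ell+o_P(1)$ or $\limsup\E(\bar L)\leq\ell$ under some $\Pi$, then $\ell\geq L_\Pi\big(\alpha\,\omega(\lambda/(1-\alpha))\big)$.
\item Let $1/e\leq\lambda<1$ and $\alpha\,\omega(\lambda)<\beta\leq\alpha$. There is a model $\Pi$, with binary outcomes, under which no procedure has $\bar L\leq L_\Pi(\beta)+o_P(1)$.
\item If $\lambda<1/e$, there is $c>0$ such that, for all large $m$, every procedure gives an expected proportion at least $c$ of unbounded intervals in every population.
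\end{enumerate}
In particular, $\bar L\leq L_\Pi(\alpha)+o_P(1)$ is attainable for all $\Pi$ if and only if $\lambda\geq1$.
\end{theorem}

For $\lambda\geq1$, (a) and (b) match under every model. There is then no first-order cost either for not knowing the model or for guaranteeing coverage in all finite populations. For $1/e<\lambda<1$, (c) shows that $\alpha\,\omega(\lambda)$ is exactly the best level that can be promised for all models. Under a particular model, (b) limits any further gain to that of increasing $\lambda$ by the factor $1/(1-\alpha)$.

The first assertion of (a) extends to SRSWOR of $n=\lceil f|U|\rceil$ units from $U$. Let $f'=f(1-m^{-1/4})$ and draw $n'\sim\text{Binomial}(|U|,f')$. Report $\R$ if $n'>n$, which has probability $O(m^{-1/2})$ by Chebyshev's inequality. Otherwise apply the procedure for rate $f'$ to a random subsample of size $n'$. Validity is preserved because the first $n'$ units of a random permutation of $U$ form a Bernoulli sample. The length argument is unchanged because $f'N_i\to\nu_i$ uniformly.

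\subsection{Implications for survey size}

Table \ref{tab:m} evaluates Theorem \ref{thm:exist} and Lemma \ref{lem:D} at $95\%$ coverage. With areas of equal size and small $f$, the total sample needs to be about twenty times the population of one area.

\begin{table}[ht]
\centering
\caption{Number of areas needed for valid bounded intervals, $\alpha=0.05$, $\pi_k\equiv f$.} \label{tab:m}
\begin{tabular}{lcccc} \toprule
$f$ & 0.5 & 0.1 & 0.05 & 0.01\\ \midrule
Necessary, any design & 18 & 170 & 360 & 1880\\
Necessary and sufficient, independent areas & 20 & 180 & 380 & 1980\\ \bottomrule
\end{tabular}
\end{table}

For $m=164$, the number of municipalities analysed by Zhang and Tuoto (2026), independent sampling with $f\geq0.109$ suffices. If the average sampling fraction is below $0.103$, every bounded procedure needs some assumption about the outcomes, whatever the design. For $m=8000$, independent sampling with $f=0.0025$ suffices. Below the threshold, the guarantee in Theorem \ref{thm:main} weakens gradually. At $\lambda=0.8$, $0.6$ and $0.4$, valid $95\%$ intervals can match the oracle's $95.1\%$, $95.9\%$ and $99.0\%$ intervals, to one decimal place.

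\section{Final remarks} \label{sec:final}

Averaging coverage over enough areas removes the Bahadur--Savage obstruction, and the design alone determines how many are enough. Under Bernoulli sampling, essentially the same threshold governs the existence of bounded intervals and the attainment of the Bayes length.

The guarantee \eqref{valid} is marginal over the areas and the samples. It does not hold for each area, nor conditionally on the reserve interval not being used. Theorems \ref{thm:exist} and \ref{thm:switch} apply at ordinary survey sizes. In contrast, \eqref{size} requires an extremely large $m$, so Algorithm-I establishes what is attainable and would need much sharper tuning for practical use. Lemma \ref{lem:inv} exploits the randomness of the area sample sizes, and we do not claim the Bayes length when these are fixed by design.

\appendix
\section{Proofs} \label{sec:proof}

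Given a sequence $k_1,k_2,\dots$, let $E_r$ be the event that none of $k_1,\dots,k_r$ is sampled, where $E_0$ is the sure event. Throughout, $q=1-f$.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take a unit with the largest $|y_k|$ from each area, and order these so that $|y_{k_1}|\geq\dots\geq|y_{k_m}|$. Outside $E_r$ we have $Y\geq|y_{k_r}|$, so $[-Y,Y]$ covers the mean of the area of $k_r$. The expected number of misses is thus at most $\sum_r\Pr(E_r)\leq D(p)$.

Conversely, take a valid bounded procedure, a sequence attaining $D(p)$, and $\delta>0$. Set $y_k=0$ outside the sequence, and choose $y_{k_m},y_{k_{m-1}},\dots,y_{k_1}$ in this order. On $E_r$ the data involve only values that have already been chosen. On this event, the interval for the area of $k_r$ is therefore bounded and does not depend on $y_{k_1},\dots,y_{k_r}$. Choose $y_{k_r}$ so large that the probability that $E_r$ occurs and this interval covers its target is at most $\delta$. The later choices do not alter this probability. In the resulting population, $\alpha m\geq D(p)-m\delta$. Let $\delta\to0$.
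\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
(i) Independently of $s$, pick a unit uniformly from each area and put the picked units in uniformly random order. The number $F$ of picked units that are sampled has mean $M$. Given $F$, their positions form a uniformly random subset, so the expected number of terms before the first sampled one is $(m-F)/(F+1)$. This is convex in $F$. Since a maximum is at least an average, Jensen's inequality gives the bound. Under SRSWOR of $M$ whole areas, every sequence gives exactly $(m-M)/(M+1)$.

(ii) In the independent case, $\Pr(E_r)=\prod_{j\leq r}(1-\pi_{k_j})\leq q^r$, with equality if all $\pi_{k_j}=f$. Under SRSWOR, $\Pr(E_r)\leq q\Pr(E_{r-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
Order the area maxima as in the proof of Theorem \ref{thm:exist}, and suppose exactly $r$ of them exceed $B$. For $j\leq r$, outside $E_j$ we have $Y\geq|y_{k_j}|>B$, so the area of $k_j$ is covered. Any other area $i$ has $|\theta_i|\leq B$. It can be missed only if $Y\leq B$ and $\theta_i\notin\CC_i^0$. The first of these events implies $E_r$, which is independent of the second. The expected number of misses is therefore at most
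\[
g(r)=D_r(f)+\alpha(m-r)q^r .
\]
Now $g(r+1)-g(r)=q^r\{(1-\alpha)q-\alpha f(m-r)\}$, and the expression in braces increases with $r$. The differences can only change sign from negative to positive, so
\[
g(r)\leq\max\{g(0),g(m)\}=\max\{\alpha m,D_m(f)\}=\alpha m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
Let $B=\sqrt n/\log n$, let $\hat S_i^2$ be the sample variance, and let
\[
I_i(t)=\bar y_i\pm(\zeta+t)(\hat S_i+t)\sqrt{q/n_i}.
\]
Let $t_i$ be the infimum of those $t>0$ for which $I_i(t)$ has miscoverage at most $\alpha$ in all area populations bounded by $B$. It is finite and does not depend on $y$. Apply Theorem \ref{thm:switch} with $\CC_i^0=I_i(t_i+1/n)$.

Fix $t>0$ and any sequence of area populations bounded by $B$. Along a subsequence with $S_i\to0$, the miscoverage of $I_i(t)$ is at most $S_i^2/t^4\to0$ by Chebyshev's inequality. Along a subsequence with $S_i$ bounded away from zero, $\max_k(y_k-\theta_i)^2/(n_iS_i^2)\to0$. For fixed $f$, this implies that $(\bar y_i-\theta_i)/(S_i\sqrt{q/n_i})$ is asymptotically standard normal (H\'ajek, 1960). The sample mean of $(y_k-\theta_i)^2$ has variance at most $4B^2S_i^2/n_i=o(S_i^4)$, so $\hat S_i/S_i\to1$ in probability. The limiting miscoverage is then at most $2\Phi(-\zeta-t)<\alpha$. Hence $t_i\leq t$ eventually, that is, $t_i\to0$. Together with $\hat S_i/S_i\to1$, this gives the stated length.
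\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Let $N=|U'|$ and write $s'=A\cup A'$ with $A'\subseteq U'\setminus A$. Then
\[
\Pr(s'=A\cup A')\,(q/f)^{|A'|}=f^{|A|}q^{N-|A|}=\Pr(s'=A).
\]
Moreover, $\sum_{A'\subseteq U'\setminus A}\Delta_{A'}=\prod_{k\in U'\setminus A}(1+\Delta_{a_k})$ is translation by $a(U'\setminus A)$. Thus
\[
\E(H)=\sum_A\Pr(s'=A)\sum_{A'\subseteq U'\setminus A}(\Delta_{A'}\varphi_A)(a(A))=\sum_A\Pr(s'=A)\,\varphi_A(a(U')).
\]
Repeated use of the mean value theorem gives $|\Delta_{A'}\varphi_A|\leq\prod_{k\in A'}(T|a_k|)$. Summing over $A'\subseteq s'$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Let $V'_{-k}$ be $V'$ without the contribution of unit $k$. It is independent of $\{k\in s\}$. If $|z_k|\leq V'$, then $V'_{-k}+|z_k|\leq2V'$. Hence
\[
f\,\E\frac{|z_k|\,\I(|z_k|\leq V')}{V'}\leq2f\,\E\frac{|z_k|}{V'_{-k}+|z_k|}=2\,\E\frac{|z_k|\,\I(k\in s)}{V'} .
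\]
The last ratios add up to at most one over $k\in U'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Condition on the features and their random numbers.

\emph{Calibration.} Let $U_i^\circ=\{k\in U_i:|z_k|\leq B\}$ and $\theta_i^\circ=f\sum_{k\in U_i^\circ}z_k$. The $s_i^\circ$ are independent Bernoulli samples from the $U_i^\circ$. The characteristic function of $\xi$ vanishes outside $[-T,T]$, so $\psi_I$ is entire of exponential type at most $T$, and it is bounded by one on $\R$. Bernstein's inequality for such functions (Boas, 1954, Ch.~11) gives $\sup|\psi_I^{(d)}|\leq T^d$. By Lemma \ref{lem:inv},
\begin{equation} \label{moments}
\E(H_{ij})=\E\,\psi_{I_{ij}}(\theta_i^\circ),\qquad\E(H_{ij}^2)\leq\{q+f(1+TB)^2\}^{N_i}\leq K .
\end{equation}
Let $\bar X_j=m^{-1}\sum_i\I(\theta_i^\circ\notin I_{ij}^{+2\epsilon})$. Let $\mathcal G$ be the event that every $\bar H_j$ and every $\bar X_j$ is within $\epsilon$ of its expectation. Chebyshev's inequality and \eqref{size} give $\Pr(\mathcal G^c)\leq2JK/(m\epsilon^2)\leq\epsilon$. On $\mathcal G$, by \eqref{sandwich}, every accepted rule satisfies
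\[
\bar X_j\leq\E(\bar X_j)+\epsilon\leq\E(\bar H_j)+2\epsilon\leq\bar H_j+3\epsilon\leq\beta .
\]

\emph{Tails.} By \eqref{size}, $\tau\geq B$. Call an area \emph{extreme} if it contains a unit with $|z_k|>\tau$. Suppose there are $r$ extreme areas, and let $k_1,\dots,k_r$ be their units with the largest $|z_k|$, in decreasing order of $|z_k|$. Let $G=\sum_{j\leq r}\I(E_j)$, so that $\E(G)=D_r(f)$. The event $W\leq\tau$ implies $E_r$, and hence $G=r$. Define
\[
\Lambda=f\sum_{k\in U}|z_k|\,\I(B<|z_k|\leq\tau),\qquad Z=\frac fV\sum_{k\in U}|z_k|\,\I(|z_k|\leq V).
\]
Lemma \ref{lem:mass} with $U'=U$ gives $\E(Z)\leq2$. With $U'=\{k:|z_k|>B\}$ we have $V'=\tau+W$, and the variable in Lemma \ref{lem:mass} is at least $\Lambda/(2\tau)$ when $W\leq\tau$. Therefore $\Lambda\Pr(W\leq\tau)\leq4\tau=4\epsilon^2m$.

\emph{Counting the misses.} Suppose step 5 is used. A missed area is extreme, or is one of at most $\Lambda/\epsilon$ other areas with $|\theta_i-\theta_i^\circ|>\epsilon$, or has $\theta_i^\circ\notin I_{ij}^{+2\epsilon}$. The number of misses from step 5 is thus at most
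\begin{equation} \label{count}
(r+\beta m)\,\I(E_r)+m\,\I(\mathcal G^c)+(\Lambda/\epsilon)\,\I(W\leq\tau).
\end{equation}
Its expectation is at most $q^r(r+\beta m)+5\epsilon m$, which proves \eqref{unbd}.

Suppose step 6 of the bounded version is used. An area containing a unit with $|z_k|>V$ is the area of some $k_j$, and $E_j$ holds because $V$ exceeds every sampled $|z_k|$. There are at most $G$ such areas. Among the others, at most $\epsilon mZ$ have $|\theta_i|>V/(\epsilon m)$. Whichever step is used, the number of misses is at most \eqref{count} with $r\,\I(E_r)$ replaced by $G+\epsilon mZ$. Its expectation is at most
\[
(1-q^r)\,\frac qf+q^r\beta m+7\epsilon m\ \leq\ \max\Big\{\frac qf,\ \beta m\Big\}+7\epsilon m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $f\leq a$, so that $a/2\leq fN_i\leq b$. Two facts are used repeatedly.

First, $L_\Pi$ is non-increasing and finite on $(0,1)$. It is convex because rules can be mixed, and hence continuous.

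Second, the Binomial$(N_i,f)$ and Poisson$(\nu_i)$ distributions differ by at most $N_if^2+f\leq(b+1)f$ in total variation. Given $x_i$, $P_i$ and $n_i$, the sampled outcomes are independent draws from $P_i$. So the law of $(x_i,P_i,y_{s_i})$ tends to that of the limit model in total variation. Also, $\E\{\theta_i-\theta(P_i)\}^2\leq2f\sigma^2/a\to0$.

\medskip\noindent
\emph{(a) A universal list of rules.} Rules are defined on a countable union of Euclidean spaces. Consider the step rules that are constant on each of finitely many rational boxes and on the remainder, and whose intervals have rational endpoints. They form a countable family, closed under rational extensions of the intervals. Enumerate it, with repetitions if needed, so that the intervals of $R_j$ have length at most $j$.

For any $\Pi$, $\beta_0\in(0,1)$ and $\eta>0$, some step rule has miscoverage less than $\beta_0$ and expected length less than $L_\Pi(\beta_0)+\eta$ in the limit model. Indeed, continuity of $L_\Pi$ gives a rule $c\pm w$ with both properties. Rational step functions are dense in $L^1$ of any Borel probability measure on the domain. We can therefore approximate $c$ in probability by a step function $c'$, and $w$ in $L^1$ by a step function $w'\geq0$. For any fixed small rational $t>0$, the rule $c'\pm(w'+t)$ then contains $c\pm w$ with probability as close to one as we wish, and its expected length is as close as we wish to $2\E(w)+2t$.

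\emph{Validity.} Use Algorithm-I with $\epsilon=(\log m)^{-1/20}$ and the first $J=\lfloor\log m\rfloor$ rules. Then $K\leq\exp\{9b(\log m)^{7/10}\}=m^{o(1)}$, and \eqref{size} holds for large $m$. If $\lambda>1$, take the bounded version with $\beta=\alpha-7\epsilon$. It is valid for large $m$ by \eqref{bd}. If $1/e<\lambda\leq1$, let $\alpha'=\alpha-5\epsilon$ and take the unbounded version with
\[
\beta=\min_{v\geq0}\,(\alpha'e^{mfv}-v)=\alpha'\omega(\alpha'mf).
\]
It is valid for large $m$ by \eqref{unbd}, because $q^r\leq e^{-fr}$. For the finitely many remaining $m$, report $\R$. In both cases $\beta\to\beta_0=\alpha\,\omega(\lambda)$.

\emph{Length.} Fix $\Pi$ and a rational $\eta>0$. Let $R_j$ be the step rule found above, extended by $\eta$ at both ends. All probabilities now refer to the model and the design jointly. Since $|z_k|>B$ implies $|y_k|>aB/2$,
\[
\E|\theta_i-\theta_i^\circ|\leq\frac{\E(W)}m\leq\frac{2\sigma^2}{aB},\qquad\Pr(s_i^\circ\neq s_i)\leq\frac{4b\sigma^2}{a^2B^2}.
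\]
With the second fact and the boundedness of $R_j$, this gives
\[
\limsup\Pr(\theta_i^\circ\notin I_{ij})<\beta_0,\qquad\limsup\E|I_{ij}|\leq L_\Pi(\beta_0)+3\eta .
\]
The areas are independent and identically distributed. By \eqref{sandwich}, \eqref{moments} and Chebyshev's inequality, $R_j$ is accepted except with probability $O(K/m)$. By Markov's inequality, $\Pr(W>\tau)=O(\epsilon^3)$. Outside these two exceptional events,
\[
\bar L\leq m^{-1}\sum_i|I_{ij}|+6\epsilon\leq L_\Pi(\beta_0)+3\eta+o_P(1).
\]
As $\eta$ is arbitrary, this proves the assertion in probability.

For the expectation in the bounded version, it remains to bound the contribution of the exceptional events. Step 5 contributes at most $(J+6)\,O(K/m)\to0$. Step 6 is used with probability $O(\epsilon^3)$, and $\E(V/m)^2=O(1)$ because $\sigma^2<\infty$. By the Cauchy--Schwarz inequality it contributes $O(\epsilon^{-1}\epsilon^{3/2})\to0$.

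\medskip\noindent
\emph{An inequality for (b) and (c).} Let $\lambda<\infty$, and take a valid procedure for which $\mathcal B=\{\bar L<\infty\}$ has probability tending to one under $\Pi$. Let $X_i=\I(\theta_i\notin\CC_i)$. Passing to a subsequence, suppose $m^{-1}\sum_i\E(X_i)\to\rho$. Validity gives $\rho\leq\alpha$. Let $\Gamma$ consist of the areas whose features lie in a given set of probability $\gamma$, and fix $u\in[0,1)$.

Given the population, mark each area of $\Gamma$ independently with probability $u$. In each marked area, add $t$ to the outcome of one uniformly chosen unit. Given $s$, no altered unit is sampled with probability
\[
Q=\prod_{i\in\Gamma}(1-uf_i),\qquad f_i=n_i/N_i .
\]
On that event the procedure reports the same intervals as in the original population, and area $i\in\Gamma$ is marked with conditional probability $u(1-f_i)/(1-uf_i)\geq u-f_i$. On $\mathcal B$, every marked area is missed once $t$ is large enough. Apply \eqref{valid} to the altered populations, average over the marking, and let $t\to\infty$ using Fatou's lemma. Averaging also over $\Pi$,
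\[
\alpha\geq\E\Big[Q\,\I(\mathcal B)\,\frac1m\Big\{\sum_iX_i+\sum_{i\in\Gamma}(1-X_i)(u-f_i)\Big\}\Big].
\]
The sum $\sum_{i\in\Gamma}f_i$ has mean $\gamma mf\to\gamma\lambda/\alpha$ and variance at most $\E\sum_if_i^2=O(mf^2)\to0$. Hence $Q\to e^{-u\gamma\lambda/\alpha}$ in probability, and
\begin{equation} \label{plant}
\rho+u\,\liminf\frac1m\,\E\sum_{i\in\Gamma}(1-X_i)\ \leq\ \alpha e^{u\gamma\lambda/\alpha}.
\end{equation}
We also note that, for $1/e\leq\kappa<1$, the number $v_\kappa=\alpha\log(1/\kappa)/\kappa$ satisfies
\begin{equation} \label{v}
v_\kappa\leq\alpha e<1-\alpha,\qquad\alpha e^{\kappa v_\kappa/\alpha}-v_\kappa=\alpha\,\omega(\kappa).
\end{equation}

\medskip\noindent
\emph{(b)} We may assume $\ell<\infty$, so that $\Pr(\mathcal B)\to1$. Let $\kappa=\lambda/(1-\alpha)$, and define $\rho$ as above. We claim that $\rho\leq\alpha\,\omega(\kappa)$. If $\kappa\geq1$, this is just validity. Otherwise, let $\Gamma$ contain all the areas. Since $1-\rho\geq1-\alpha$, \eqref{plant} gives $\rho+u(1-\alpha)\leq\alpha e^{u\lambda/\alpha}$. The claim follows from \eqref{v} with $u=v_\kappa/(1-\alpha)$.

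Next we turn the procedure into a rule. Fix $\eta>0$. If the length hypothesis holds in probability, replace all the intervals by $\{0\}$ when $\bar L>\ell+\eta$. Under either hypothesis, the interval of a uniformly chosen area now has expected length at most $\ell+\eta$ for large $m$, and miscoverage at most $\rho+o(1)$. Given the features and sampled outcomes of that area, all the other inputs of the procedure are independent of its distribution $P$. The interval is thus a randomised rule, evaluated with a binomial sample size.

In the limit model, use this rule with probability equal to the ratio of the binomial to the Poisson probability of the observed sample size, capped at one. Otherwise report $\{0\}$. This does not increase the expected length, and it adds at most $(b+1)f$ to the miscoverage. Extending the interval by $\eta$ at both ends absorbs $\theta_i-\theta(P_i)$, except with probability $o(1)$. Hence $\ell+3\eta\geq L_\Pi(\alpha\,\omega(\kappa)+o(1))$. Use the continuity of $L_\Pi$ and let $\eta\to0$.

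\medskip\noindent
\emph{(c)} Let $\nu=a$, and let a binary feature equal one with probability $\beta$. If it is zero, let $P$ be the point mass at zero. If it is one, let $P$ be a Bernoulli distribution whose mean is uniform on $[0,1]$. The rule $\{0\}$ shows that $L_\Pi(\beta)=0$. Suppose a valid procedure has $\bar L=o_P(1)$.

For an area with feature one, the conditional distribution of $\theta(P_i)$ given all the data is a beta distribution with density at most $n_i+1$. For any $\eta>0$, the probability that area $i$ has feature one and is covered is therefore at most
\[
\Pr(|\CC_i|>\eta)+\Pr(|\theta_i-\theta(P_i)|>\eta)+3\eta(a+1).
\]
The first two terms tend to zero on average over $i$, and $\eta$ is arbitrary. Let $\Gamma$ consist of the areas with feature zero, so that $\gamma=1-\beta$. It follows that $\rho\geq\beta$ and $m^{-1}\E\sum_{i\in\Gamma}(1-X_i)\to1-\rho$. By \eqref{plant},
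\[
\beta+u(1-\beta)\leq\rho+u(1-\rho)\leq\alpha e^{u(1-\beta)\lambda/\alpha}.
\]
Taking $u=v_\lambda/(1-\beta)<1$ and using \eqref{v} gives $\beta\leq\alpha\,\omega(\lambda)$, a contradiction.

\medskip\noindent
\emph{(d)} Fix any population, and add $t$ to one unit in each of $r$ areas. With probability $q^r$ none of these units is sampled, and the intervals are unchanged. Letting $t\to\infty$ in \eqref{valid} gives, in the original population,
\[
\frac1m\sum_i\Pr(\CC_i\text{ is unbounded})\ \geq\ \frac rm\,q^r-\alpha .
\]
If $\lambda>\alpha$, take $r=\lfloor1/f\rfloor$, which is at most $m$ eventually. The right-hand side tends to $\alpha/(e\lambda)-\alpha>0$. If $\lambda\leq\alpha$, take $r=m$. It then tends to $e^{-\lambda/\alpha}-\alpha\geq e^{-1}-\alpha>0$.

\medskip
The final assertion of the theorem follows from (a), from (c) with $\beta=\alpha$, and from (d).
\end{proof}

\end{document}
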